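\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\qed}{\hfill$\square$}

\title{Finding a Most Biased Coin with Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the most biased coin problem. An infinite reservoir holds light coins of bias $\theta$ and a fraction $\alpha$ of heavy coins of bias $\theta+\Delta$. The decision maker must name a heavy coin, with error probability at most $\delta$, using few flips. With known parameters, order $H=1/(\alpha\Delta^2)$ flips suffice for fixed $\delta$. With unknown parameters, the best guarantee has been $\mathcal{O}(H\log H\,\log(\delta^{-1}\log H))$, and it has been open which of the extra factors are needed. We show that the optimal worst-case expected number of flips is asymptotic to
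\[
\frac{(1-\delta)\,\theta(1-\theta)}{\sqrt{2\pi e}}\,H\log H .
\]
The constant is approached by a policy that gives each coin a random head start and keeps it while its cumulative advantage stays above a square-root envelope. We also characterize, up to absolute constants and without asymptotics, every achievable dependence of the sample complexity on $(\alpha,\Delta,\delta)$. The characterization consists of two summability conditions.
\end{abstract}

\section{Introduction}

\textbf{Background.} Many screening tasks ask for one good item from a large population in which good items are rare and measurements are noisy. Examples include finding a reliable crowd worker or a vacant radio channel. The standard abstraction is the \emph{most biased coin problem} \cite{ck,mtn,jhr}. Each coin drawn from a reservoir is \emph{heavy} with probability $\alpha$ and \emph{light} otherwise, and the two biases differ by $\Delta$. When the parameters are known, repeated sequential probability ratio tests find a heavy coin with confidence $1-\delta$ in $\mathcal{O}(H+\Delta^{-2}\log(1/\delta))$ expected flips, where $H:=1/(\alpha\Delta^2)$.

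\textbf{Towards unknown parameters.} Jamieson, Haas and Recht \cite{jhr} gave the first policy that needs none of the parameters. It uses $\mathcal{O}(H\log H\,\log(\delta^{-1}\log H))$ flips, whereas their lower bound for adaptive policies is of order $H$ at fixed $\delta$. To our knowledge, this gap has not been narrowed since. It leaves open whether ignorance really costs a factor $\log H$, and whether the cost of confidence must multiply the cost of search.

\textbf{Challenges due to unknown parameters.} A policy that has found nothing so far cannot tell why. Heavy coins may be rare but conspicuous, which calls for many short tests. They may also be common but faint, which calls for a few long ones. A long test contains a short one, and its length can depend on the data, so it is conceivable that one test serves all values of $\Delta$ at no extra cost. The problem is to measure exactly how much such sharing is possible.

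\textbf{Persistence under a random head start.} Our starting point is a device of Kalvit and Zeevi \cite{kz22}, who study cumulative regret with a two-type reservoir whose quality decays. They add a single unbounded random perturbation to a cumulative difference of rewards, and restart with new arms once the result falls inside an envelope of order $\sqrt{m\log m}$. Arms of equal mean are soon discarded. Arms of unequal mean are kept forever with positive probability, whatever the gap. With only two types, a difference in means certifies optimality, so the means need not be known. We use this device for identification, and determine the best possible exchange rate between the probability of keeping a heavy coin and the time spent on a light one.

\textbf{Contributions.} We first show that the sample complexity of every correct policy, viewed as a function of $(\alpha,\Delta)$, obeys two summability conditions (Theorem~\ref{thm:nec}). Conversely, every function obeying them is achieved up to an absolute constant (Theorem~\ref{thm:alg1}). This improves the guarantees of \cite{jhr} in all three of their settings with unknown parameters (Corollary~\ref{cor}). We then prove that the factor $\log H$ is unavoidable and identify its exact constant (Theorems~\ref{thm:lower} and~\ref{thm:alg2}).

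\subsection{Related literature}

\textbf{Search with known parameters.} Chandrasekaran and Karp \cite{ck} give an optimal Bayesian strategy, and Malloy, Tang and Nowak \cite{mtn} analyze search for rare populations with more general distributions. Lee and Valiant \cite{lv} estimate the fraction of heavy coins given a known separation. Our concern is the cost of not knowing the parameters. The closest work is \cite{jhr}, whose policy also cycles through a grid of guesses for $(\alpha,\Delta)$. Our first policy refines that scheme.

\textbf{Bandits with infinitely many arms.} This literature goes back to \cite{berry}. Identification of an approximately top-quantile arm is studied in \cite{aziz,gs}, where the quantile and the accuracy are inputs. Reservoirs with an atom of optimal arms are treated in \cite{deheide} under regret and fixed-budget criteria, and two-type reservoirs in \cite{kz20,kz22} under regret. In our problem the policy must decide by itself when to stop, with no bound on $\alpha$ or $\Delta$ from below.

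\textbf{Restarts and boundary crossing.} A logarithmic price of universality is known for restarting Las Vegas algorithms \cite{lsz}. There, a run gives no information until it succeeds, while here each flip is informative. The iterated-logarithm cost of an unknown gap is due to Farrell \cite{farrell}, and the proof of our second necessary condition adapts the argument of Chen and Li \cite{cl}. The analysis of square-root boundaries through the Ornstein--Uhlenbeck process is classical \cite{breiman,gp}. What we add is an inequality showing that one such boundary is optimal for search.

\subsection{Outline of the paper}

\S\ref{sec:form} sets up the problem and \S\ref{sec:pol} describes two policies. \S\ref{sec:res} states the lower and upper bounds, and \S\ref{sec:conc} concludes. All proofs are in the technical appendix.

\section{Problem formulation}\label{sec:form}

\textbf{Primitives.} An \emph{instance} is a triple $(\theta,\Delta,\alpha)$ with $0\le\theta<\theta+\Delta\le1$ and $0<\alpha\le1/2$. Each coin is independently heavy (bias $\theta+\Delta$) with probability $\alpha$ and light (bias $\theta$) otherwise. Flips are $\{0,1\}$-valued and independent given the types. We write
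\[
H:=\frac1{\alpha\Delta^2},\qquad \sigma^2:=\theta(1-\theta),\qquad \bar\theta:=\theta+\alpha\Delta .
\]
The standard Gaussian density is $\varphi$, so $\varphi(1)=1/\sqrt{2\pi e}$. Logarithms without a subscript are natural.

\textbf{Reservoir access.} At each time the decision maker flips either a new coin or one drawn earlier. Types are never observed. Our lower bounds allow unrestricted recall of earlier coins. Our policies flip and declare only the most recently drawn coin.

\textbf{Admissible controls.} A policy $\pi$ is non-anticipating and possibly randomized. It stops after $\tau\ge1$ flips (possibly $\tau=\infty$) and declares one of the coins it has flipped. It is \emph{$\delta$-correct} if, on every instance, it declares a light coin with probability at most $\delta$.

\textbf{Performance measures.} Throughout, $j$ and $k$ range over the integers that are at least $3$. The \emph{profile} of $\pi$ is
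\[
T_\pi(j,k):=\sup\{\E\tau:\ \alpha\ge2^{-j},\ \Delta\ge2^{-k}\}.
\]
Its \emph{worst-case cost} $\mathcal{C}_\pi(\theta,H)$ is the supremum of $\E\tau$ over instances with the given values of $\theta$ and $H$.

\section{Parameter-agnostic policies}\label{sec:pol}

One flip of a new coin has mean $\bar\theta$. A light coin lies below $\bar\theta$, and a heavy coin exceeds it by at least $\Delta/2$. Both policies therefore compare a candidate with an estimate of $\bar\theta$, which plays the role of the second arm in \cite{kz22}. An \emph{epoch} is the examination of one candidate.

\subsection{A fixed-design policy based on deadlines}

The first policy takes a target profile as input. The value $\infty$ is allowed and means that no time guarantee is requested.

\begin{definition}[Feasible profiles]
A function $T(j,k)\in(0,\infty]$ is \emph{$\delta$-feasible} if
\begin{align}
\sum_{(j,k):\,T(j,k)\le t}2^j4^k&\le t\quad\text{for all }t>0,\tag{F1}\label{F1}\\
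\sum_{j,k}\exp\left(-4^{-k}T(j,k)\right)&\le\delta.\tag{F2}\label{F2}
\end{align}
\end{definition}

\begin{algorithm}[H]
\caption{\texttt{ALG1}$(T)$ \texttt{(Scheduled head starts)}}
\begin{algorithmic}[1]
\For{stage $s=1,2,\dots$}
\State Set $n=2^{s+12}$. Flip $n$ new coins once each, and let $\hat\theta$ be the average.
\State Run the loop below, abandoning the stage if it needs more than $2n$ flips.
\For{each $(j,k)$ with $T(j,k)\le2^s$, in non-increasing order of $k$}
\State Set $\varepsilon=2^{-k-3}$, and repeat the next two steps $4\cdot2^j$ times.
\State \textbf{New epoch:} Draw a new coin and flip it, observing $X_1,X_2,\dots$.
\State Discard it once $\varepsilon^{-1}+\sum_{r=1}^m(X_r-\hat\theta)\le2\varepsilon m$. If it survives $n$ flips, declare it.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} Each pair $(j,k)$ is a job of size about $2^j4^k$ with deadline $T(j,k)$. Condition \eqref{F1} says that the jobs due by any time fit into that time. Condition \eqref{F2} shares the error probability among the jobs. A light coin is usually discarded after $\mathcal{O}(4^k)$ flips regardless of $\delta$, so the cost of confidence is paid essentially once.

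\subsection{A square-root envelope with random head starts}

The linear envelope of \texttt{ALG1} is tuned to one gap at a time. The second policy uses an envelope that serves many gaps at once. For $R>1$, define the envelope $b_R$ and the head-start density $q$ by
\[
b_R(t):=\begin{cases}\sqrt t,&1\le t\le R,\\ (t+R)/(2\sqrt R),&t>R,\end{cases}
\qquad\qquad q(z):=\frac{(z^2-1)\varphi(z)}{\varphi(1)},\quad z>1 .
\]
If $Z\sim q$, then $\P(Z>z)=z\varphi(z)/\varphi(1)$ for $z\ge1$, and $\E Z=2$.

The policy has a tuning parameter $0<\eta<\min\{\delta,1/4\}$. The constants $R,s_0,s_1$ depend only on $\eta$ and are fixed in Appendix~\ref{app:alg2}. The profile $T^\star$ is given by \eqref{eq:Tstar} below, with $\eta/2$ in place of $\delta$.

\begin{algorithm}[H]
\caption{\texttt{ALG2}$(\delta,\eta)$ \texttt{(Random head starts)}}
\begin{algorithmic}[1]
\State With probability $\delta-\eta$, flip one coin and declare it.
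\For{stage $s=s_0+1,s_0+2,\dots$}
\State Run stage $s-s_0$ of \texttt{ALG1}$(T^\star)$. If $s<s_1$, go to the next stage.
\State Flip $\lceil2^s/s\rceil$ new coins once each, and let $\hat\theta$ be the average.
\State Set $\hat\sigma=\max\{(\hat\theta(1-\hat\theta))^{1/2},1/s\}$.
\While{this loop has used fewer than $2^s$ flips}
\State Draw an integer $i\in[s^{1/4},s-s^{1/4}]$ with probability proportional to $2^{-i}$. Set $\ell=2^i$.
\State \textbf{New epoch:} Draw $Z\sim q$ and a new coin. Flip it, observing $X_1,X_2,\dots$.
\State Discard it once $Z+(\hat\sigma\sqrt\ell)^{-1}\sum_{r=1}^m(X_r-\hat\theta)\le b_R(1+m/\ell)$.
\State If it survives $\ell s^4$ flips, declare it.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} Almost all flips are spent in the inner loop, and every scale $\ell$ receives about the same share. The small allocation to \texttt{ALG1} covers instances in which $\alpha$ or $\Delta$ is unusually large. Step 1 spends the allowed error probability and accounts for the factor $1-\delta$.

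\textbf{Operating principle.} For large $\ell$, the statistic in step 9 behaves like $Y_t:=Z+B_{t-1}+d(t-1)$, $t\ge1$. Here $B$ is a standard Brownian motion independent of $Z$, and $d$ is the normalized advantage of the coin. Let $\rho_R:=\inf\{t\ge1:Y_t\le b_R(t)\}$. The density $q$ is chosen so that, when $d=0$ and $t\le R$, the law of $Y_t/\sqrt t$ given survival is again $q$.

\begin{proposition}[Persistence of heavy coins]\label{prop:persist}
If $d=0$, then $\E[\rho_R-1]=\log R+2$. Moreover, for every $\eta\in(0,1)$ there is $d_0\in(0,1)$ such that
\[
\beta_R(d):=\P(\rho_R=\infty)\ \ge\ (1-\eta)\frac{d^2}{\varphi(1)}\qquad\text{whenever}\quad\frac1{d_0\sqrt R}\le d\le d_0 .
\]
\end{proposition}

\textbf{Interpretation of $\boldsymbol{\beta_R}$.} The persistence bound in \cite{kz22} decays faster than any power of the gap. Here it is quadratic, over a range of gaps whose logarithmic length is about $\frac12\log R$. For large $R$, each unit of time spent on a light coin thus buys about $1/(2\varphi(1))$ units of $\int\beta_R(\lambda)\lambda^{-3}\,d\lambda$. The next result shows that no stopping rule gathers evidence at a better rate.

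\begin{proposition}[A budget shared by all gaps]\label{prop:budget}
There are finite numbers $\gamma_K$, $K\ge e$, with $\gamma_K\to1$ as $K\to\infty$, such that the following holds. If $B$ is a standard Brownian motion in some filtration and $\rho$ is a stopping time with finite mean, then
\[
\int_0^\infty\E\left(e^{\lambda B_\rho-\lambda^2\rho/2}-K\right)_+\frac{d\lambda}{\lambda^3}\ \le\ \frac{\gamma_K}{2\varphi(1)}\,\E\rho .
\]
\end{proposition}

\section{The price of unknown parameters}\label{sec:res}

We begin with the constraints that every correct policy must satisfy.

\begin{theorem}[Necessary conditions]\label{thm:nec}
There is an absolute constant $C$ such that, for every $\delta\le1/8$ and every $\delta$-correct policy $\pi$, the function $C\,T_\pi$ is $\delta$-feasible.
\end{theorem}

The proof runs the policy on a reservoir with no heavy coins, where it can rarely stop. To stop early on a given instance, it must collect evidence at the corresponding gap. Proposition~\ref{prop:budget} limits the total evidence over all gaps.

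\subsection{Achievable profiles}

\begin{theorem}[Upper bound for \texttt{ALG1}]\label{thm:alg1}
If $T$ is $\delta$-feasible, then $\pi=\texttt{ALG1}(T)$ is $\delta$-correct and $T_\pi\le2^{17}\,T$.
\end{theorem}

Up to absolute constants, the achievable profiles are therefore exactly the feasible ones. One feasible choice, for a suitable absolute constant $C$, is
\begin{equation}\label{eq:Tstar}
T^\star(j,k):=C\left[2^j4^k\min\left\{j+k,\ (j\wedge k)\log^2(j\wedge k)\right\}+4^k\log(k/\delta)\right].
\end{equation}

\begin{corollary}[Explicit rates]\label{cor}
Let $\delta\le1/8$.
\begin{enumerate}
\item There are $\delta$-correct policies whose expected numbers of flips are bounded by an absolute constant times the last column below. Here $L:=\log(8/\max\{\alpha,\Delta\})$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Known & Order of the bound in \cite{jhr} & This paper\\
\midrule
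Biases & $H\log\frac{\log(1/\alpha)}{\delta}$ & $H+\Delta^{-2}\log\frac1\delta$\\[4pt]
$\alpha$ & $H\log\frac{\log(1/\Delta^2)}{\delta}$ & $H+\Delta^{-2}\log\frac{\log(8/\Delta)}{\delta}$\\[4pt]
Nothing & $H\log H\,\log\frac{\log H}{\delta}$ & $H\min\{\log H,\,L\log^2L\}+\Delta^{-2}\log\frac{\log(8/\Delta)}{\delta}$\\
\bottomrule
\end{tabular}
\end{center}
\item Let $w:\{3,4,\dots\}\to[1,\infty)$. A $\delta$-correct policy with
\[
T_\pi(j,k)=\mathcal{O}\left(2^j4^k\,w(j\wedge k)+4^k\log(k/\delta)\right)
\]
exists if and only if $\sum_i1/w(i)<\infty$.
\end{enumerate}
\end{corollary}

\textbf{Discussion.} Knowing either $\alpha$ or $\Delta$ removes every multiplicative penalty on $H$. When both are unknown, the penalty can be governed by the larger of the two: a factor $L\log^2L$ is achievable, while $L\log L$ is not. In all cases the cost of confidence is additive and free of $\alpha$.

\subsection{The exact worst-case cost}

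\begin{theorem}[Sharp lower bound]\label{thm:lower}
For every $\delta\in(0,1)$, every $\delta$-correct policy $\pi$ and every $\theta\in(0,1)$,
\[
\liminf_{H\to\infty}\frac{\mathcal{C}_\pi(\theta,H)}{\sigma^2H\log H}\ \ge\ \frac{1-\delta}{\sqrt{2\pi e}} .
\]
\end{theorem}

\begin{theorem}[Upper bound for \texttt{ALG2}]\label{thm:alg2}
For every $\delta\in(0,1)$, the policy $\pi=\texttt{ALG2}(\delta,\eta)$ is $\delta$-correct. For every $\theta\in(0,1)$,
\[
\limsup_{H\to\infty}\frac{\mathcal{C}_\pi(\theta,H)}{\sigma^2H\log H}\ \le\ \frac{1+4\eta}{(1-\eta)^3(1-2\eta)}\cdot\frac{1-\delta+\eta}{\sqrt{2\pi e}} .
\]
\end{theorem}

\textbf{Comparison of the bounds.} The two constants meet as $\eta\to0$. The lower bound uses only instances with the given $\theta$, whereas \texttt{ALG2} is not told $\theta$. Knowledge of the light bias therefore has no first-order value in the worst case.

\section{Concluding remarks}\label{sec:conc}

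Of the two extra factors in the bound of \cite{jhr}, the factor $\log H$ is necessary and the other can be replaced by an additive term. Theorems~\ref{thm:nec} and~\ref{thm:alg1} are non-asymptotic, though we have not optimized their constants. Theorems~\ref{thm:lower} and~\ref{thm:alg2} are asymptotic, and our proof gives no useful rate of convergence. A practical tuning of the square-root envelope, and a characterization for reservoirs with more than two types, are natural next steps.

\appendix

\section*{Technical appendix: General organization}
\begin{enumerate}
\item Appendices~\ref{app:p1} and~\ref{app:p2} prove Propositions~\ref{prop:persist} and~\ref{prop:budget}.
\item Appendix~\ref{app:lower} develops the lower-bound framework and proves Theorems~\ref{thm:nec} and~\ref{thm:lower}.
\item Appendix~\ref{app:aux} collects auxiliary results on random walks.
\item Appendix~\ref{app:alg1} proves Theorem~\ref{thm:alg1} and Corollary~\ref{cor}.
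\item Appendix~\ref{app:alg2} proves Theorem~\ref{thm:alg2}.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:persist}}\label{app:p1}

Let $d=0$, $\rho:=\inf\{t\ge1:Y_t\le\sqrt t\}$ and $h(z):=z^2-1$. For $z>1$, set
\[
Q_tg(z):=\E\left[g(Y_t/\sqrt t);\,\rho>t\ \middle|\ Z=z\right].
\]
In logarithmic time, $Y_t/\sqrt t$ is an Ornstein--Uhlenbeck process, reversible with respect to $\varphi$. Hence its killed semigroup $Q_t$ is symmetric in $L^2((1,\infty),\varphi)$. The martingale $Y_t^2-t$ vanishes at $\rho$, so optional stopping gives $Q_th=h/t$. By symmetry, $\int h\varphi\,Q_tg=t^{-1}\int gh\varphi$ for bounded $g$. That is,
\begin{equation}\label{eq:qsd}
\P\left(\rho>t,\ Y_t/\sqrt t\in dz\right)=t^{-1}q(z)\,dz .
\end{equation}
Thus $\E[\rho\wedge R-1]=\log R$. After time $R$ the envelope is a line of slope $1/(2\sqrt R)$. From $Y_R=z\sqrt R$, the expected time to reach it is $2R(z-1)$. By \eqref{eq:qsd}, this adds $2(\E Z-1)=2$ and proves the first claim.

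Now let $0<d\le1$ and $u:=d\sqrt R\ge1$. From $Y_R=z\sqrt R$, the line is avoided forever with probability $1-e^{-(2u-1)(z-1)}$. The density of the drifted law on $[1,R]$ with respect to the driftless one is $e^{d(Y_R-Z)-d^2(R-1)/2}$. Combining these facts with \eqref{eq:qsd}, under drift $d$ we have
\[
\E\left[e^{dZ-d^2/2};\,\rho_R=\infty\right]=\frac{d^2}{\varphi(1)}\cdot\frac1{u^2}\int_1^\infty(z^2-1)\varphi(z-u)\left(1-e^{-(2u-1)(z-1)}\right)dz .
\]
The factor following $d^2/\varphi(1)$ depends only on $u$. It tends to $1$ as $u\to\infty$, by the substitution $z=u+y$ and dominated convergence. The left side is at most $e^{\sqrt d}\beta_R(d)+\E[e^Z;Z>d^{-1/2}]$, and the last term is $o(d^2)$ as $d\to0$. The second claim follows. \qed

\section{Proof of Proposition~\ref{prop:budget}}\label{app:p2}

Let $G_K(z):=\int_0^\infty(e^{uz-u^2/2}-K)_+u^{-3}du$. By scaling, for $t>0$,
\begin{equation}\label{eq:scale}
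\int_0^\infty\left(e^{\lambda x-\lambda^2t/2}-K\right)_+\lambda^{-3}d\lambda=t\,G_K(x/\sqrt t).
\end{equation}

\textbf{A majorant.} Set $W(z):=0$ for $z\le1$, and for $z>1$,
\[
W(z):=\frac{\sqrt{2\pi}}2\left[\sqrt e\,(z-1)^2+\int_1^z(z-y)^2e^{y^2/2}dy\right].
\]
Then $W\ge0$, $W(1)=W'(1)=0$, and $W'$ is locally Lipschitz. On $(1,\infty)$ we have $W'''=\sqrt{2\pi}e^{z^2/2}$, and $W''(1+)=W'''(1+)=1/\varphi(1)$. The function $F:=W''-zW'+2W$ satisfies $F'=W'''-zW''+W'$ and $F''=W''''-zW'''=0$ on $(1,\infty)$. Since $F(1+)=1/\varphi(1)$ and $F'(1+)=0$,
\begin{equation}\label{eq:ode}
W''-zW'+2W=\mathbf 1\{z>1\}/\varphi(1)\qquad(z\ne1).
\end{equation}
By l'H\^opital's rule, $W(z)\sim\sqrt{2\pi}\,e^{z^2/2}z^{-3}$ as $z\to\infty$. In particular, $\int W\varphi<\infty$.

For $K\ge e$, we have $G_K(z)=0$ when $z\le\sqrt{2\log K}$. For larger $z$, the integrand vanishes on $u\le1/z$. Splitting the remaining integral at $z-\sqrt z$ gives
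\[
G_K(z)\le e^{z^2/2}\left[\sqrt{2\pi}\,(z-\sqrt z)^{-3}+\tfrac12z^2e^{-z/2}\right].
\]
The ratio of the right side to $W(z)$ is continuous on $[\sqrt2,\infty)$ and tends to $1$. Let $\gamma_K$ be its supremum over $z\ge\sqrt{2\log K}$. Then $G_K\le\gamma_KW$ everywhere, and $\gamma_K\to1$.

\textbf{Verification.} Let $V_t:=tW(B_t/\sqrt t)$. It\^o's formula applies because $W'$ is locally Lipschitz. By \eqref{eq:ode}, the drift of $V$ is at most $1/(2\varphi(1))$. As $V\ge0$, localization and Fatou's lemma give, for $t_0>0$,
\[
\E V_{\rho\vee t_0}\le t_0\int W\varphi+\frac{\E\rho}{2\varphi(1)} .
\]
By \eqref{eq:scale}, the integral in the proposition, with $\rho\vee t_0$ in place of $\rho$, is at most $\gamma_K\E V_{\rho\vee t_0}$. Let $t_0\to0$ and apply Fatou's lemma again. \qed

\section{Analysis of the lower bounds}\label{app:lower}

Fix a $\delta$-correct policy and $\theta\in(0,1)$. The policy's random seed is included in the initial $\sigma$-field. Let $\P_0$ be the law under which every coin has bias $\theta$. On any instance with light bias $\theta$, the error probability is at least $(1-\alpha)^t\,\P_0(\tau\le t)$. Letting $\alpha\to0$ and then $t\to\infty$ yields
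\begin{equation}\label{eq:null}
\P_0(\tau<\infty)\le\delta .
\end{equation}
For an integer $t$, let $p_t:=\P_0(\tau>t)$ and $m_t:=\E_0[\tau\wedge t]$. For $i\le t$, let $N_i$ be the number of flips of the $i$th coin up to time $\tau\wedge t$. Let $L_i$ be the likelihood ratio of those flips, for bias $\theta+\Delta$ against bias $\theta$. For $K\ge e$, define
\[
\Lambda_t(\Delta):=\sum_{i\le t}\E_0(L_i-K)_+ .
\]
This quantity does not depend on $\alpha$.

\begin{lemma}[Stopping requires evidence]\label{lem:change}
Suppose $\Delta\le(1-\theta)/2$, and put $v:=4K^2\alpha^2\Delta^2t/\sigma^2$. On the instance $(\theta,\Delta,\alpha)$,
\[
\P(\tau>t)\ \ge\ p_t\exp\left(-\frac{\alpha\Lambda_t(\Delta)+\sqrt v+v}{p_t}\right).
\]
\end{lemma}

\textit{Proof.} The likelihood ratio of the history up to $\tau\wedge t$ is $\mathcal L=\prod_i(1-\alpha+\alpha L_i)$. Put $y_i:=(L_i\wedge K)-1$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
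\[
\log\mathcal L\ge\alpha\sum_iy_i-\alpha^2\sum_iy_i^2 .
\]
Viewed as a process in time, each $L_i$ is a $\P_0$-martingale, so $\sum_iy_i$ is a supermartingale. Write its Doob decomposition at time $t$ as $M-A$, with $A\ge0$. Since $\E_0L_i=1$, we have $\E_0A=\Lambda_t(\Delta)$.

A flip multiplies the current value of one $L_i$ by $1+\Delta/\theta$ or by $1-\Delta/(1-\theta)\ge1/2$. If that value is at least $2K$, the two possible next values of $y_i$ coincide. Otherwise they differ by at most $2K\Delta/\sigma^2$. Each increment of $M$ therefore has conditional variance at most $4K^2\Delta^2/\sigma^2$, and $\alpha\E_0|M|\le\sqrt v$.

Next, $y_i^2\le2K^2(L_i-1-\log L_i)$, because $x-1-\log x$ has second derivative at least $K^{-2}$ on $(0,K]$ and increases beyond $K$. With $\mathrm{kl}$ denoting the Bernoulli divergence,
\[
\sum_i\E_0[-\log L_i]=\mathrm{kl}(\theta,\theta+\Delta)\,m_t\le2\Delta^2t/\sigma^2 .
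\]
Hence $\alpha^2\sum_i\E_0y_i^2\le v$. Altogether, $\E_0[\log\mathcal L;\tau>t]\ge-(\alpha\Lambda_t(\Delta)+\sqrt v+v)$. Apply Jensen's inequality to $\P(\tau>t)=p_t\,\E_0[\mathcal L\mid\tau>t]$. \qed

\begin{lemma}[The shared budget for coins]\label{lem:coins}
For every $\eta>0$ there are $K\ge e$ and $\Delta_0>0$, depending only on $\eta$ and $\theta$, such that for all $t$,
\[
\int_0^{\Delta_0}\Lambda_t(\Delta)\frac{d\Delta}{\Delta^3}\le\frac{(1+\eta)\,m_t}{2\varphi(1)\sigma^2}.
\]
For $\theta=1/2$ and $K=e$, the integral over $(0,1/4]$ is at most an absolute constant times $t$.
\end{lemma}

\textit{Proof.} Generate the flips of coin $i$ from its own Brownian motion, by the Skorokhod embedding. For each flip, run the motion until its increment leaves $(-\theta,1-\theta)$, and record $1$ for an upper exit. Without drift, the flips have bias $\theta$ and each takes expected time $\sigma^2$. With drift $\lambda>0$, they have bias $\theta+\Delta(\lambda)$, where
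\[
\Delta(\lambda):=\frac{1-e^{-2\lambda\theta}}{1-e^{-2\lambda}}-\theta .
\]
Let $\rho_i$ be the Brownian time used by the first $N_i$ flips. It is a stopping time once the seed and the other coins are placed in the initial $\sigma$-field. By Wald's identity, $\E_0\rho_i=\sigma^2\E_0N_i$.

Since $N_i\le t$, the time $\rho_i$ is finite under every drift. Hence $e^{\lambda B_{\rho_i}-\lambda^2\rho_i/2}$ is the likelihood ratio at $\rho_i$ for giving this one motion drift $\lambda$. Its conditional expectation given the observed history is $L_i$, evaluated at $\Delta(\lambda)$. Conditional Jensen and Proposition~\ref{prop:budget}, summed over $i$, give
\[
\int_0^\infty\Lambda_t(\Delta(\lambda))\frac{d\lambda}{\lambda^3}\le\frac{\gamma_K\,\sigma^2m_t}{2\varphi(1)} .
\]
The map $\Delta(\cdot)$ extends smoothly to $0$, with $\Delta(0)=0$ and $\Delta'(0)=\sigma^2$. Thus $\lambda^{-3}d\lambda=(1+o(1))\sigma^4\Delta^{-3}d\Delta$ near $0$, which proves the first claim. For $\theta=1/2$ we have $\lambda=\log\frac{1+2\Delta}{1-2\Delta}$. On $(0,1/4]$ this gives $\lambda\le5\Delta$ and $d\lambda/d\Delta\ge4$, which proves the second. \qed

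\subsection{Proof of Theorem~\ref{thm:nec}}

Take $\theta=1/2$ and $K=e$. The constants $C_0,\dots,C_3$ below are absolute.

\textbf{First condition.} As $T_\pi\ge1$, it suffices to consider real $t\ge1$. Put $t':=\lfloor4t\rfloor$ and $C_0:=2^{12}e^2$. We bound the sum of $2^j4^k$ over pairs with $T_\pi(j,k)\le t$. The pairs with $4^{j+k}<C_0t$ contribute at most $\sum_j\frac43C_0t\,2^{-j}\le C_0t$.

For any remaining pair, take $\alpha=2^{-j}$ and any $\Delta\in[2^{-k},2^{1-k}]$. Markov's inequality gives $\P(\tau>t')\le1/4$, while $p_{t'}\ge7/8$ by \eqref{eq:null}. In Lemma~\ref{lem:change} at time $t'$, we have $v\le256e^24^{-j-k}t\le1/16$. Therefore
\[
\alpha\Lambda_{t'}(\Delta)\ge\tfrac78\log\tfrac72-\tfrac5{16}\ge\tfrac12,
\qquad\text{and so}\qquad
\int_{2^{-k}}^{2^{1-k}}\Lambda_{t'}(\Delta)\frac{d\Delta}{\Delta^3}\ge\frac3{16}\,2^j4^k .
\]
For fixed $k$, the sum of $2^j4^k$ over the remaining pairs is at most twice its largest term. Summing over $k$ and using Lemma~\ref{lem:coins}, we obtain
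\begin{equation}\label{eq:kraft}
\sum_{T_\pi(j,k)\le t}2^j4^k\le C_1t .
\end{equation}
Thus $C\,T_\pi$ satisfies \eqref{F1} for every $C\ge C_1$.

\textbf{Second condition.} Consider pairs with $x_{jk}:=4^{-k}T_\pi(j,k)<\infty$. By \eqref{eq:kraft}, $x_{jk}\ge2^j/C_1$. Take $\alpha=2^{-j}$ and $\Delta=2^{-k}$. Given the past, each flip has mean in $[1/2,1/2+\Delta]$. So the divergence of $\P$ from $\P_0$ on the first $u$ flips is at most $4^{1-k}u$.

With $u=4^k/32$, Pinsker's inequality and \eqref{eq:null} give $\P(\tau\le u)\le3/8$. Hence the event
\[
E_{jk}:=\{4^k/32<\tau\le4T_\pi(j,k)\}
\]
has $\P(E_{jk})\ge3/8$. Data processing gives $\frac38\log(1/\P_0(E_{jk}))\le16x_{jk}+\log2$. As $x_{jk}\ge8/C_1$, it follows that $\P_0(E_{jk})\ge e^{-C_2x_{jk}}$.

On $E_{jk}$ we also have $x_{jk}\ge4^{-k}\tau/4$. Averaging the two lower bounds on $x_{jk}$ shows that, on $\{\tau<\infty\}$,
\[
\sum_{j,k}e^{-x_{jk}}\mathbf 1\{E_{jk}\}\le\sum_je^{-2^j/(2C_1)}\sum_{k:\,4^{-k}\tau>1/32}e^{-4^{-k}\tau/8}\le C_3 .
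\]
The left side vanishes on $\{\tau=\infty\}$. Taking $\P_0$-expectations gives $\sum_{j,k}e^{-(C_2+1)x_{jk}}\le C_3\delta$. Since $x_{jk}\ge8/C_1$, a larger constant in the exponent absorbs $C_3$. This is \eqref{F2}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:null}, $p_t\downarrow p\ge1-\delta$, and hence $m_t/(tp_t)\to1$. Fix $\eta\in(0,1/4)$, and take $K$ and $\Delta_0$ from Lemma~\ref{lem:coins}. Choose $\Delta\in[H^{-1/2+\eta},H^{-\eta}]$ at random with $\log\Delta$ uniform, and set $\alpha=1/(H\Delta^2)\le H^{-2\eta}$. For large $H$ these are valid instances with $\Delta\le\min\{\Delta_0,(1-\theta)/2\}$. Write $\langle\cdot\rangle$ for the average over $\Delta$.

Fix $x>0$ and let $t=\lfloor xH\log H\rfloor$. Then $v=\mathcal{O}(H^{-2\eta}\log H)\to0$ uniformly in $\Delta$. By Lemma~\ref{lem:coins},
\[
\langle\alpha\Lambda_t(\Delta)\rangle\le\frac{1}{(\frac12-2\eta)H\log H}\cdot\frac{(1+\eta)m_t}{2\varphi(1)\sigma^2}.
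\]
Lemma~\ref{lem:change} and Jensen's inequality now give
\[
\liminf_{H\to\infty}\,\langle\P(\tau>xH\log H)\rangle\ge p\exp\left(-\frac{(1+\eta)\,x}{(1-4\eta)\varphi(1)\sigma^2}\right).
\]
Integrating over $x$ with Fatou's lemma,
\[
\liminf_{H\to\infty}\frac{\langle\E\tau\rangle}{H\log H}\ge(1-\delta)\,\frac{1-4\eta}{1+\eta}\,\varphi(1)\sigma^2 .
\]
Since $\mathcal C_\pi(\theta,H)\ge\langle\E\tau\rangle$, letting $\eta\to0$ completes the proof. \qed

\section{Auxiliary results used in the analysis of the policies}\label{app:aux}

The following standard bounds come from Hoeffding's lemma and the maximal inequality for non-negative supermartingales.

\begin{fact}\label{fact}
Let $S_m$ be a sum of $m$ i.i.d.\ centered variables, each supported on an interval of length $\kappa$. For $x,y>0$,
\[
\P(S_m\ge x)\le e^{-2x^2/(m\kappa^2)},\qquad \P(\exists\,m:\ S_m\le-x-ym)\le e^{-8xy/\kappa^2}.
\]
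\end{fact}

\begin{lemma}[From Brownian motion to coins]\label{lem:donsker}
Fix $R>1$ and $\kappa>0$, and put $a:=1/(2\sqrt R)$. Consider a sequence of random walks, with scales $\ell\to\infty$, whose i.i.d.\ increments $\xi_r$ are supported on an interval of length $\kappa$ and satisfy $\mathrm{Var}\,\xi_1\to1$. With $Z\sim q$ independent, let
\[
N:=\inf\Big\{m\ge1:\ Z+\ell^{-1/2}\textstyle\sum_{r\le m}\xi_r\le b_R(1+m/\ell)\Big\}.
\]
\begin{enumerate}
\item If $\limsup\sqrt\ell\,\E\xi_1\le0$, then $\limsup\E N/\ell\le\log R+2$.
\item If $\sqrt\ell\,\E\xi_1\to d>a$, then $\liminf\P(N=\infty)\ge\beta_R(d)$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Note that $au\le b_R(1+u)\le a(u+1+R)$ for $u\ge0$. In part 1, raising the increments by a constant only increases $N$, so we may assume $\sqrt\ell\,\E\xi_1\to d=0$. In both parts, Donsker's theorem for triangular arrays shows that the rescaled walk converges to $Y$ on compact intervals.

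For part 1, Brownian motion crosses a Lipschitz curve immediately after touching it. The portmanteau theorem therefore gives $\limsup\P(N>u\ell)\le\P(\rho_R\ge1+u)$. For $u\ge1$ and large $\ell$, Fact~\ref{fact} at time $\lfloor u\ell\rfloor$ gives
\[
\P(N>u\ell)\le\P(Z>au/4)+e^{-a^2u/(8\kappa^2)},
\]
which is integrable in $u$. The claim follows from the reverse Fatou lemma and Proposition~\ref{prop:persist}.

For part 2, the portmanteau theorem gives $\liminf\P(N>u\ell)\ge\beta_R(d)$ for each $u$. Put $g:=(d-a)/4$. For large $u$ and $\ell$, the event $\{u\ell<N<\infty\}$ forces the centered walk to be at most $-2gm/\sqrt\ell\le-gu\sqrt\ell-gm/\sqrt\ell$ at some $m>u\ell$. By Fact~\ref{fact}, this has probability at most $e^{-8g^2u/\kappa^2}$. Let $u\to\infty$. \qed

\section{Analysis of Algorithm 1}\label{app:alg1}

Call $(j,k)$ \emph{due} in stage $s$ if $T(j,k)\le2^s$. By \eqref{F1}, finitely many pairs are due, and each satisfies
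\[
y:=2^s4^{-k}\ \ge\ 4^{-k}T(j,k)\ \ge\ 2^j\ \ge\ 8,\qquad n\varepsilon^2=64y .
\]
Given $\hat\theta$ and the coin's type, an epoch is a random walk with increments $X_r-\hat\theta-2\varepsilon\ge-2$. It starts at $1/\varepsilon$ and is killed on reaching $(-\infty,0]$.

If $\hat\theta\ge\bar\theta-\varepsilon$, a light coin has drift at most $-\varepsilon$. By Wald's identity, its expected epoch length is at most $(1/\varepsilon+2)/\varepsilon\le2^74^k$. To survive $n$ flips, its centered walk must exceed $n\varepsilon-1/\varepsilon\ge n\varepsilon/2$. By Fact~\ref{fact}, this has probability at most $e^{-32y}$.

If $\hat\theta\le\bar\theta+\varepsilon$ and $\Delta\ge2^{-k}$, a heavy coin has drift at least $\Delta/2-3\varepsilon\ge\varepsilon$. By Fact~\ref{fact}, it is discarded with probability at most $e^{-8}$.

\subsection{Proof of Theorem~\ref{thm:alg1}}

\textbf{Correctness.} A due pair causes an error in stage $s$ with probability at most
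\[
\P(\hat\theta<\bar\theta-\varepsilon)+4\cdot2^je^{-32y}\le5y\,e^{-32y}\le e^{-31y}.
\]
As $s$ increases, $y$ doubles from a value at least $4^{-k}T(j,k)\ge8$. The sum over stages is thus at most $\exp(-4^{-k}T(j,k))$. By \eqref{F2}, the total error probability is at most $\delta$.

\textbf{Number of flips.} Suppose $\alpha\ge2^{-j}$, $\Delta\ge2^{-k}$, and $(j,k)$ is due in stage $s$. Imagine that all epochs of the stage are run, each for at most $n$ flips. The actual stage ends in a declaration unless one of the following occurs.
\begin{enumerate}
\item $|\hat\theta-\bar\theta|$ exceeds the smallest $\varepsilon$ in use. This has probability at most $2e^{-1024}$. The remaining bounds are conditional on the complement.
\item The light epochs use more than $n$ flips in total. By \eqref{F1}, their expected total is at most $2^9\cdot2^s=n/8$, so this has probability at most $1/8$.
\item No heavy candidate appears by the end of the epochs for $(j,k)$. This has probability at most $e^{-4}$.
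\item The first heavy candidate appears by then but is discarded. By the ordering, it belongs to a pair $(j',k')$ with $k'\ge k$, so this has probability at most $e^{-8}$.
\end{enumerate}
These probabilities sum to less than $1/4$. Stages use fresh coins, so with $s^*:=\lceil\log_2T(j,k)\rceil$,
\begin{equation}\label{eq:tail}
\P(\text{stage }s^*+r\text{ is reached})\le4^{-r},\qquad r\ge0 .
\end{equation}
Stage $s$ uses at most $3\cdot2^{s+12}$ flips. Hence $\E\tau\le9\cdot2^{s^*+12}\le2^{17}T(j,k)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Write $h:=2^j4^k$. Summing geometric series in the larger of the two indices gives
\[
\sum_{h\,w(j\wedge k)\le t}h\ \le\ 4t\sum_i\frac1{w(i)} .
\]
Also, at most $m$ pairs have $j+2k=m$, and each has $j+k\ge m/2$. Therefore
\[
\sum_{h(j+k)\le t}h\ \le\sum_{m:\,m2^m\le2t}m2^m\ \le\ 4t .
\]
Any profile that is at least $2\cdot4^k(2^j+\log(k/\delta))$ satisfies \eqref{F2}. Together with Theorem~\ref{thm:alg1}, these bounds prove sufficiency in part 2. With $w(i)=i\log^2i$, they also show that $T^\star$ is feasible.

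Now assign to an instance the smallest $j,k\ge3$ with $\alpha\ge2^{-j}$ and $\Delta\ge2^{-k}$. Then $h=\mathcal O(H)$, $j+k=\mathcal O(\log H)$ and $j\wedge k=\mathcal O(L)$, so $T^\star$ gives the last row of the table. If $\Delta$ is known, use $T=2\cdot4^k(2^j+\log(1/\delta))$ for that one $k$, and $\infty$ elsewhere. If $\alpha$ is known, use $T=2\cdot4^k(2^j+\log(k/\delta))$ for that one $j$, and $\infty$ elsewhere. In both cases \eqref{F1} is a geometric sum and \eqref{F2} is immediate.

For necessity in part 2, let $C'$ be the implied constant. Fix $k_{\max}$ and let $t$ be large. For each $k\le k_{\max}$, take the largest $j$ with $C'2^j4^kw(k)\le t/2$. For large $t$ we have $j\ge k$, $T_\pi(j,k)\le t$ and $2^j4^k>t/(4C'w(k))$. Then \eqref{eq:kraft} gives $\sum_{k\le k_{\max}}1/w(k)\le4C'C_1$, uniformly in $k_{\max}$. \qed

\section{Analysis of Algorithm 2}\label{app:alg2}

\textbf{Choice of $R$ and $s_0$.} Take $d_0$ from Proposition~\ref{prop:persist}. Choose $R$ so large that
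\begin{equation}\label{eq:R}
J:=\log_2(d_0^4R)-1\ \ge\ (1-\eta)\,\frac{\log R+3}{\log2},
\end{equation}
and put $a:=1/(2\sqrt R)$. Choose $s_0$ with $3\cdot2^{12-s_0}\le\eta$, so that step 3 uses at most $\eta2^s$ flips.

\textbf{Choice of $s_1$.} Call the estimate in step 4 \emph{good} if $|\hat\theta-\bar\theta|\le s^{3/2}2^{-s/2}$. This fails with probability at most $2e^{-2s^2}$. For a good estimate and every scale $\ell$ in use,
\begin{equation}\label{eq:base}
\sqrt\ell\,|\hat\theta-\bar\theta|\le s^{3/2}\,2^{-s^{1/4}/2},
\end{equation}
which is at most $a/(4s)$ for large $s$.

Suppose the estimate is good, $Z\le as^4/2$, and a light coin survives $m=\ell s^4$ flips. Since $\hat\sigma\ge1/s$, we have $\sum_{r\le m}(X_r-\hat\theta)>as^3\sqrt\ell/2$. By \eqref{eq:base}, $\sum_{r\le m}(X_r-\theta)>as^3\sqrt\ell/4$. The inner loop has at most $2^s$ epochs. By Fact~\ref{fact}, for large $s$ it errs in stage $s$ with probability at most
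\[
2e^{-2s^2}+2^s\left(\P(Z>as^4/2)+e^{-a^2s^2/8}\right).
\]
This bound is summable and does not depend on the instance. Choose $s_1>s_0$ so that it is valid for $s\ge s_1$ and its sum over $s\ge s_1$ is at most $\eta/2$. Enlarge $s_1$ so that $\lceil2^s/s\rceil+s^42^{s-s^{1/4}}\le\eta2^s$ for $s\ge s_1$. Then stage $s$ uses at most $2\eta2^s$ flips besides the first $2^s$ flips of its inner loop.

\subsection{Proof of Theorem~\ref{thm:alg2}}

The error probability is at most $(\delta-\eta)+\eta/2+\eta/2=\delta$. From now on, condition on the policy not stopping in step 1, an event of probability $1-\delta+\eta$.

Fix $\theta\in(0,1)$ and any sequence of instances with this $\theta$ and $H\to\infty$. Let $j,k\ge3$ be the smallest indices with $\alpha\ge2^{-j}$ and $\Delta\ge2^{-k}$. Stage $s$ uses at most $2^{s+1}$ flips, so \eqref{eq:tail} gives a constant $C_\eta$ with
\begin{equation}\label{eq:dom}
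\P(\tau>t)\le C_\eta\left(T^\star(j,k)/t\right)^2,\qquad\text{where }T^\star(j,k)=\mathcal O(H\log H).
\end{equation}
If $j\wedge k\le(\log H)^{1/3}$, then $T^\star(j,k)=o(H\log H)$, and \eqref{eq:dom} gives $\E\tau=o(H\log H)$. Passing to a subsequence, we may therefore assume $j\wedge k>(\log H)^{1/3}$ throughout.

\textbf{One epoch.} Consider a stage $s=\log_2(H\log H)+\mathcal O(1)$, and condition on a good estimate. Then $\alpha s^4\to0$, $\Delta\to0$ and $\hat\sigma\to\sigma$. The increments $(X_r-\hat\theta)/\hat\sigma$ have bounded range, and variance tending to $1$, for both types. Lemma~\ref{lem:donsker} applies along arbitrary sequences, so the estimates below are uniform over scales and over good values of $\hat\theta$. Let $\omega$ be the sum of $2^{-i}$ over the scales in use.

By \eqref{eq:base} and Lemma~\ref{lem:donsker}.1, a light epoch at scale $\ell$ has mean length at most $\ell(\log R+2+o(1))$. A heavy epoch has length at most $\ell s^4$. There are at most $s$ scales and $\alpha s^4\to0$, so the mean epoch length is eventually at most $s(\log R+5/2)/\omega$. Put
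\[
m^*:=s(\log R+3)/\omega .
\]

Let $d_i:=\Delta2^{i/2}/\sigma$. At least $J$ integers $i$ satisfy $1/(d_0\sqrt R)\le d_i\le d_0$. They have $i=2k+\mathcal O(1)$ and $s-i\ge j-\mathcal O(1)$. Since $s^{1/4}=o(j\wedge k)$, they are all eventually in use. At these scales a heavy coin has normalized drift $d_i+o(1)$, by \eqref{eq:base}. The $d_i$ lie in a compact subset of $(a,\infty)$. By Lemma~\ref{lem:donsker}.2 and Proposition~\ref{prop:persist}, the coin is eventually declared with probability at least $(1-\eta)^2d_i^2/\varphi(1)$. Each epoch thus ends in a declaration with probability at least
\[
p^*:=\frac{(1-\eta)^2J}{\omega\,\varphi(1)\sigma^2H}.
\]
By construction $p^*\le\alpha\to0$. By \eqref{eq:R} and $s\log2\sim\log H$,
\begin{equation}\label{eq:rate}
\frac{p^*}{m^*}\ge\frac{(1-\eta)^3-o(1)}{\varphi(1)\sigma^2H\log H}.
\end{equation}

\textbf{One stage.} Let $\eta2^s\le u\le2^s$. Given $\hat\theta$, the epochs are i.i.d. The total length of $\lfloor u/m^*\rfloor$ epochs has mean at most $u(\log R+5/2)/(\log R+3)$. Its variance is at most $u\,s^42^{s-s^{1/4}}=o(u^2)$. By Chebyshev's inequality, these epochs fit into $u$ flips with probability $1-o(1)$. Hence, unconditionally on $\hat\theta$,
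\begin{equation}\label{eq:stage}
\P(\text{no declaration in the first }u\text{ flips of the inner loop})\le e^{-up^*/m^*}+o(1).
\end{equation}

\textbf{All stages.} Fix $x>0$, and set $t:=xH\log H$ and $\bar s:=\lfloor\log_2t\rfloor$. Put $u_s:=2^s$ for $s<\bar s$, and $u_{\bar s}:=t-2^{\bar s}$. A policy still running after $(1+4\eta)t$ flips has passed the first $u_s$ flips of the inner loop in every stage $s_1\le s\le\bar s$.

Retain the stages $\bar s-r,\dots,\bar s$, where $r:=\lceil\log_2(1/\eta)\rceil$, and drop the last one if $u_{\bar s}<\eta2^{\bar s}$. The retained $u_s$ sum to at least $(1-2\eta)t$. Stages are independent, so \eqref{eq:rate} and \eqref{eq:stage} give
\[
\limsup\P\left(\tau>(1+4\eta)\,xH\log H\right)\le\exp\left(-\frac{(1-\eta)^3(1-2\eta)\,x}{\varphi(1)\sigma^2}\right).
\]
By \eqref{eq:dom}, the probabilities on the left are dominated by an integrable function of $x$. Integrating over $x$ yields
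\[
\limsup\frac{\E\tau}{\sigma^2H\log H}\le\frac{(1+4\eta)\,\varphi(1)}{(1-\eta)^3(1-2\eta)} .
\]
Removing the conditioning on step 1 multiplies this bound by $1-\delta+\eta$. The sequence of instances was arbitrary, so the theorem follows. \qed

\end{document}
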